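\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\def\bb{{\mathbf b}}\def\bc{{\mathbf c}}\def\be{{\mathbf e}}
\def\bbf{{\mathbf f}}\def\bh{{\mathbf h}}\def\br{{\mathbf r}}
\def\bu{{\mathbf u}}\def\bv{{\mathbf v}}\def\bw{{\mathbf w}}
\def\bx{{\mathbf x}}\def\by{{\mathbf y}}\def\bz{{\mathbf z}}
\def\one{{\mathbf 1}}\def\s{{\mathrm s}}
\def\cP{{\mathcal P}}\def\cT{{\mathcal T}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title[Combined preconditioners and Krylov acceleration]
{When does a combined preconditioner keep Krylov acceleration?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The combined method of Ayuso de Dios, Barker and Vassilevski applies two
preconditioners to each residual of a nonsymmetric definite system and stores
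only their residual-minimizing combination. We ask whether the stored
directions accelerate it as they accelerate GMRES. In the worst case they do
not. Let $\kappa$ be the condition number of the underlying symmetric additive
Schwarz method. In the norms in which the combined method is known to converge,
halving the residual can take order $\kappa$ steps when the Schwarz
preconditioner is combined with its transpose, under any positive bound on the
nonsymmetry. It can take order $\kappa^2$ steps for the combination with the
least-squares preconditioner, for suitable fixed coercivity and boundedness
constants. Both orders are those of the one-step estimate. Acceleration returns
if both directions are stored at every $k$th step, with $k$ fixed. The proof also
shows that untruncated flexible conjugate gradients, switching arbitrarily among
$S$ symmetric positive definite preconditioners of condition number at most $K$,
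halves the error in $O(\sqrt{SK})$ steps. This is sharp for $S\le K/170$.
Nonnegative combinations of a fixed number of such preconditioners cost only
logarithmic factors.
\end{abstract}
\maketitle

\section{Introduction}

A preconditioned Krylov method owes its speed partly to the preconditioner and
partly to its memory of earlier search directions. For a symmetric positive
definite (s.p.d.) system with preconditioned condition number $K$, steepest
descent needs order $K$ steps to halve the error, and conjugate gradients (CG)
needs order $\sqrt K$. For nonsymmetric definite systems GMRES also gains a
power of $K$ over its one-step version. These gains are proved by polynomial
approximation, which is unavailable once the preconditioner changes during the
iteration.

Such a change is built into the combined method of Ayuso de Dios, Barker and
Vassilevski \cite{ABV}. They consider a nonsymmetric definite matrix $A$, its
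additive Schwarz preconditioner $B$, and two s.p.d.\ preconditioners made from
$B$, namely a least-squares version $Z$ and a symmetrized version $W$. Each step
minimizes the residual over the stored directions and the two vectors
$B^{-1}\br$, $Z^{-1}\br$ (or $B^{-1}\br$, $B^{-T}\br$), and stores the optimal
combination only. They prove convergence by comparison with one step
preconditioned by $Z$ (or $W$). In their experiments the pair $(B,Z)$ never
needs more iterations than either preconditioner alone. A comparison with
unrestarted GMRES, however, is proved only for a more expensive variant that
runs a second GMRES process alongside the first.

The one-step comparison makes no use of the stored directions. We ask what these
directions are worth when the preconditioner varies only within the span of two
fixed matrices. Let $\kappa$ be the condition number of the associated symmetric
Schwarz method, and let $\theta<\pi/2$ be the half-angle of a sector containing
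the field of values of $A$. We count the steps needed to halve the residual,
measured in the $Z^{-1}$-norm for the pair $(B,Z)$ and in the $W^{-1}$-norm for
the pair $(B,B^T)$.

For the method as it stands, the stored directions can be worth no more than a
constant factor. For the pair $(B,B^T)$ the worst-case count is of order
$\kappa$ for every fixed $\theta>0$. In our examples GMRES with $B$, $B^T$ or
$W$ alone needs only about the square root of that number. For the pair $(B,Z)$,
with suitable fixed coercivity and boundedness constants, the worst-case count
is of order $\kappa^2$. On the same examples GMRES with $Z$ alone needs
$O(\kappa^{5/3})$ steps. Hence the comparison with $Z$ in \cite{ABV} does not
extend from one step to the whole iteration.

Variation of the preconditioner is not in itself the cause of this loss. If both
directions are stored at every $k$th step, the two counts fall to
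$O(k\kappa^{\pi/(2\pi-2\theta)})$ and $O(k\kappa^{\pi/(\pi-\theta)})$. This
follows from a general estimate for untruncated iterations whose preconditioners
are taken, in any order, from a finite family of sectorial matrices. For
flexible CG with $S$ s.p.d.\ preconditioners of condition number at most $K$, it
gives $O(\sqrt{SK})$ steps, which we show to be sharp for $S\le K/170$. For
Galerkin iterations we extend the estimate, up to logarithms, to nonnegative
combinations of a fixed number of sectorial matrices. The coefficients may be
chosen by any rule that keeps the condition number at most $K$.

Variable-step preconditioning goes back to Axelsson and Vassilevski \cite{AV}
and Saad \cite{Saad}. Knyazev and Lashuk \cite{KL} showed that arbitrary s.p.d.\
preconditioners of condition number $K$ can reduce flexible CG to steepest
descent. They choose a new matrix at every step, whereas our examples for the
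combined method use one fixed Schwarz preconditioner. The order $\sqrt{SK}$
interpolates between their result and the CG bound. Golub and Ye \cite{GY} and
Notay \cite{Notay} treat preconditioners that stay close to a fixed one, as does
the recent Elman-type bound of G\"uttel and Nyman \cite{GN} for flexible GMRES.
We assume no such closeness. Storing several directions per step is the idea of
the multipreconditioned methods \cite{BG,GRS}. Our upper bounds come from summing
residuals, as in the analysis of conjugate gradient methods for convex problems
by Nemirovski and Yudin \cite{NY}. They also use a bound on the increments of
nested Galerkin approximations that is akin to the quasi-orthogonality of
Feischl \cite{Feischl}. Our examples prescribe the residuals first and construct
the matrices afterwards, as in \cite{GPS}.

All results are in exact arithmetic. The examples are algebraic two-subdomain
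problems, and we do not claim that they occur for a particular discretization.
The example for $(B,Z)$ is strongly nonsymmetric; we have not determined the
worst case for that pair when $\theta$ is small.

Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} proves the estimate
for finite families. Section~\ref{sec:4} treats nonnegative combinations and the
modified combined method. Section~\ref{sec:5} contains the three lower bounds.

\section{Problem formulation and basic notation}\label{sec:2}

We consider $A\bx=\bb$ with $A\in\mathbb R^{n\times n}$. We write
$X_\s=(X+X^T)/2$ and $\|\bv\|_X^2=\bv^*X\bv$. Inequalities between symmetric
matrices refer to their quadratic forms. The standing hypothesis is that of
\cite{ABV}.

\medskip
\noindent{\bf Assumption (H0).} {\it There are an s.p.d.\ matrix $A_0$ and
constants $c_0,c_1>0$ such that}
\[
\bv^TA\bv\ge c_0\|\bv\|_{A_0}^2,\qquad
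\bw^TA\bv\le c_1\|\bv\|_{A_0}\|\bw\|_{A_0}
\qquad\text{for all }\bv,\bw\in\mathbb R^n.
\]

For $0\le\phi<\pi/2$, a real matrix $X$ is \emph{$\phi$-sectorial} if, for all
complex $\bv$, the number $\bv^*X\bv$ lies in the closed sector
$|\arg z|\le\phi$. If also $X_\s$ is definite, then
$X=X_\s^{1/2}(I+E)X_\s^{1/2}$ with $E$ skew-symmetric and $\|E\|\le\tan\phi$.
Hence $X^{-1}$ is $\phi$-sectorial, and
\begin{equation}\label{sector}
|\bw^*X\bv|\le\sec\phi\,\|\bv\|_{X_\s}\|\bw\|_{X_\s},\qquad
X_\s^{-1}\le\sec^2\phi\;(X^{-1})_\s .
\end{equation}
The first inequality extends by continuity to singular $X$. Throughout, $A$ is
$\theta$-sectorial. By (H0), $\theta=\arccos(c_0/c_1)$ is always admissible.

We denote by $\cP(\phi,K)$ the set of $\phi$-sectorial matrices $M$ such that
\[
\lambda A_\s^{-1}\le M_\s\le K\lambda A_\s^{-1}\qquad\text{for some }\lambda>0 .
\]
These are the inverse preconditioners of condition number at most $K$.

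Let the full-rank matrices $I_k$ embed subspaces whose sum is $\mathbb R^n$; a
coarse space, if present, is one of them. The preconditioners of \cite{ABV} are
\[
B^{-1}=\sum_kI_k(I_k^TAI_k)^{-1}I_k^T,\qquad
Z^{-1}=B^{-T}A_0B^{-1},\qquad W^{-1}=(B^{-1})_\s .
\]
Let $B_0$ be obtained from $A_0$ as $B$ is from $A$. Let
$\gamma_0B_0\le A_0\le\gamma_1B_0$ with the best constants, and put
$\kappa=\gamma_1/\gamma_0$. By \cite[Section~3]{ABV}, the pair
$(B^{-1},B_0^{-1})$ satisfies (H0) with constants $(c_0/c_1^2,1/c_0)$. Thus
$W^{-1}$ is spectrally equivalent to $B_0^{-1}$, and $\|B^{-1}\br\|_{B_0}$ is
equivalent to $\|\br\|_{B_0^{-1}}$. Since
$\|\br\|_{Z^{-1}}=\|B^{-1}\br\|_{A_0}$, it follows that
$C^{-1}\gamma_0W^{-1}\le Z^{-1}\le C\gamma_1W^{-1}$. Every term of $B^{-1}$ is
$\theta$-sectorial, so
\begin{equation}\label{classes}
B^{-1},B^{-T}\in\cP(\theta,C\kappa),\qquad W^{-1}\in\cP(0,C\kappa),\qquad
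Z^{-1}\in\cP(0,C\kappa^2).
\end{equation}
Here $C$ depends only on $c_0$ and $c_1$.

An iteration is described by nested spaces $\{0\}=V_0\subset V_1\subset\cdots$
and iterates $\bx_m\in\bx_0+V_m$, with errors $\be_m=\bx-\bx_m$ and residuals
$\br_m=A\be_m$. It is a \emph{Galerkin iteration} if $\br_m\perp V_m$. It is a
\emph{minimal residual iteration in the $H$-norm}, for an s.p.d.\ matrix $H$, if
$\bx_m$ minimizes $\|\br_m\|_H$ over $\bx_0+V_m$. We say that
\[
\text{step $m$ \emph{uses} $M$ if }\ M\br_m\in V_{m+1}.
\]
The space $V_{m+1}$ may contain any other vectors as well. Every step of
preconditioned GMRES uses its inverse preconditioner. Untruncated flexible CG is
the Galerkin iteration with $A$ s.p.d.\ and $V_{m+1}=V_m+\spn\{M_m\br_m\}$.

The \emph{combined method} of \cite[Section~4]{ABV} for two matrices $M',M''$,
started with no stored direction, takes $\bx_{m+1}$ to minimize the $H$-norm of
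the residual over
\[
\bx_m+V_m+\spn\{M'\br_m,M''\br_m\}
\]
and then sets
\begin{equation}\label{store}
V_{m+1}=V_m+\spn\{\bx_{m+1}-\bx_m\}.
\end{equation}
It is a minimal residual iteration, but its steps need not use $M'$ or $M''$.
The \emph{$(B,Z)$ method} has $M'=B^{-1}$ and $M''=H=Z^{-1}$. The
\emph{$(B,B^T)$ method} has $M'=B^{-1}$, $M''=B^{-T}$ and $H=W^{-1}$.

In both methods $\bz=H\br_m$ is available in the minimization. If
$H\in\cP(0,K)$, then $\bz^TA\bz\ge\lambda\|\br_m\|_H^2$ and
$\|A\bz\|_H^2\le K\lambda\sec^2\theta\,\bz^TA\bz$. This gives the one-step
estimate, in the form of \cite{Starke,Spillane}:
\begin{equation}\label{onestep}
\|\br_{m+1}\|_H^2\le\|\br_m\|_H^2-\frac{(\bz^TA\bz)^2}{\|A\bz\|_H^2}
\le\Bigl(1-\frac{\cos^2\theta}{K}\Bigr)\|\br_m\|_H^2 .
\end{equation}
By \eqref{classes}, the $(B,Z)$ method halves the residual in $O(\kappa^2)$
steps and the $(B,B^T)$ method in $O(\kappa)$ steps.

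\section{An abstract result}\label{sec:3}

Galerkin orthogonality makes certain matrices of inner products triangular, and
a triangular sectorial matrix cannot be much larger than its diagonal. We prove
this first. The link between the angle $\phi$ and the exponent $\pi/(2\phi)$ is
familiar from the theory of non-selfadjoint operators \cite{GK}. We use the
theorem of Crouzeix and Palencia \cite{CP}: if $f$ is holomorphic near the field
of values of a matrix $G$, then $\|f(G)\|$ is at most $1+\sqrt2$ times the
maximum of $|f|$ on that set.

\begin{lemma}\label{le:tri}
Let $G$ be a triangular $\phi$-sectorial matrix of order $\ell$ with diagonal
entries at most $d$. Then $\|G\|\le5\,d\,\ell^{2\phi/\pi}$.
\end{lemma}
\begin{proof}
If $\phi=0$, then $G$ is symmetric, hence diagonal. Let $\phi>0$ and
$\tau=\pi/(2\phi)>1$. By adding $\varepsilon I$ and letting $\varepsilon\to0$,
we may assume that the field of values lies in the open sector $|\arg z|<\phi$.
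The diagonal entries $g_j$ are then positive. On the open sector put
\[
\beta(z)=\prod_{j=1}^\ell\frac{z^\tau-g_j^\tau}{z^\tau+g_j^\tau}.
\]
Since $\operatorname{Re}z^\tau>0$, each factor has modulus at most $1$ and
differs from $1$ by at most $2d^\tau|z|^{-\tau}$. Therefore
$f(z)=z(1-\beta(z))$ satisfies
\[
|f(z)|\le2\min\{|z|,\ \ell d^\tau|z|^{1-\tau}\}\le2d\,\ell^{1/\tau}.
\]
The function $\beta$ vanishes at each eigenvalue of $G$ with its algebraic
multiplicity. So $\beta(G)=0$ and $G=f(G)$. The claim follows because
$2(1+\sqrt2)<5$.
\end{proof}

Fix a Galerkin iteration and indices $p<q$ with $\be_p\ne0$. We set
\[
\rho_j=\|\be_j\|_{A_\s}^2,\qquad a=\frac{2\theta}\pi,\qquad b=\frac{2\phi}\pi .
\]
For $j\le i$ we have $\be_j-\be_i\in V_i$, so $\be_j^T\br_i=\rho_i$. By
\eqref{sector}, $\rho_i\le\sec^2\theta\,\rho_j$. Let $\bu$ be the sum of $\ell$
residuals $\br_j$ with $p\le j\le q$. Testing $\bu$ with $\be_p$ gives
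\begin{equation}\label{lower}
\|\bu\|_{A_\s^{-1}}^2\ge\frac{(\be_p^T\bu)^2}{\rho_p}
\ge\ell^2\cos^4\theta\,\frac{\rho_q^2}{\rho_p}.
\end{equation}
The next lemma supplies the diagonal entries needed to bound such a sum from
above.

\begin{lemma}\label{le:diag}
Let $J\subset\{p,\dots,q-1\}$ have $N\ge1$ elements. Suppose that each step
$j\in J$ uses a $\phi$-sectorial matrix $M_j$ with
$(M_j)_\s\le\Lambda A_\s^{-1}$. Then at least $N/2$ of the indices $j\in J$
satisfy
\begin{equation}\label{diag}
\br_j^TM_j\br_j\le d:=10\,\Lambda\sec^6\theta\,\sec^2\phi\;N^{a-1}\rho_p .
\end{equation}
\end{lemma}
\begin{proof}
Let $\bw_j=\bx_{j+1}-\bx_j\in V_{j+1}$. Form $G=(\bw_i^TA\bw_j)$ from the nonzero
$\bw_j$ with $p\le j<q$. Since $A\bw_j=\br_j-\br_{j+1}\perp V_j$, this matrix is
triangular, and its diagonal is positive. So these $\bw_j$ are independent and
$G_\s$ is definite. The inverse $G^{-1}$ is triangular and $\theta$-sectorial,
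with diagonal entries $\|\bw_j\|_{A_\s}^{-2}$.

The vector $\bz=\be_p-\be_q=\sum\bw_j$ lies in $V_q$, so
$\bz^TA\bz=\bz^TA\be_p$. With $\one$ the vector of ones, \eqref{sector} gives
$\one^TG_\s\one=\bz^TA\bz\le\sec^2\theta\,\rho_p$.

Put $\delta=10\sec^4\theta\,N^{a-1}\rho_p$. Suppose that $\ell\ge1$ indices have
$\|\bw_j\|_{A_\s}^2>\delta$, and let $\bc$ be their indicator vector. We use the
Cauchy--Schwarz inequality, then \eqref{sector}, and then Lemma~\ref{le:tri} for
the corresponding principal submatrix of $G^{-1}$:
\[
\ell^2\le(\one^TG_\s\one)(\bc^TG_\s^{-1}\bc)
\le\sec^4\theta\,\rho_p\;\bc^TG^{-1}\bc
\le\frac{5\sec^4\theta\,\rho_p}{\delta}\,\ell^{1+a}.
\]
Thus $\ell^{1-a}\le N^{1-a}/2$, and so $\ell\le N/2$. At least $N/2$ indices of
$J$ therefore have $\|\bw_j\|_{A_\s}^2\le\delta$.

For $j\in J$ we have $\br_{j+1}\perp M_j\br_j$, that is,
$\br_j^TM_j\br_j=(A\bw_j)^TM_j\br_j$. Applying \eqref{sector} to $M_j$ and then
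to $A$, we obtain
\[
\br_j^TM_j\br_j\le\sec^2\phi\,\|A\bw_j\|_{(M_j)_\s}^2
\le\Lambda\sec^2\phi\,\sec^2\theta\,\|\bw_j\|_{A_\s}^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:finite}
In a Galerkin iteration, suppose that $N\ge1$ of the steps $p,\dots,q-1$ each use
one of $S$ fixed matrices in $\cP(\phi,K)$. The order of use and the remaining
steps are arbitrary. Then
\[
\left(\frac{\|\be_q\|_{A_\s}}{\|\be_p\|_{A_\s}}\right)^4
\le100\sec^{10}\theta\,\sec^2\phi\;\frac{K\,S^{1-b}}{N^{2-a-b}} .
\]
\end{theorem}
\begin{proof}
Scale each of the $S$ matrices so that $K^{-1}A_\s^{-1}\le M_\s\le A_\s^{-1}$.
By Lemma~\ref{le:diag}, there is a set $J'$ of $\ell\ge N/(2S)$ steps that use
the same matrix $M$ and satisfy \eqref{diag} with $\Lambda=1$. The matrix
$X=(\br_i^TM\br_j)_{i,j\in J'}$ is $\phi$-sectorial. It is triangular because
$M\br_j\in V_i$ for $j<i$. With $\bu=\sum_{j\in J'}\br_j$, inequality
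\eqref{lower} and Lemma~\ref{le:tri} give
\[
\frac{\ell^2\cos^4\theta\,\rho_q^2}{K\rho_p}\le\bu^TM\bu=\one^TX\one
\le5d\,\ell^{1+b}.
\]
Now insert $d$ and use $\ell^{b-1}\le2(S/N)^{1-b}$.
\end{proof}

In particular, flexible CG with $S$ s.p.d.\ preconditioners of condition number
at most $K$ halves the error in every $\lceil40\sqrt{SK}\,\rceil$ steps.

\subsection{Minimal residual iterations}

A minimal residual iteration is a Galerkin iteration for the normal equations.
This moves the nonsymmetry from the matrix to the preconditioner.

\begin{corollary}\label{co:mr}
Let $H\in\cP(0,K)$. In a minimal residual iteration in the $H$-norm, suppose that
$N\ge1$ of the steps $p,\dots,q-1$ use $H$. Then
\[
\|\br_q\|_H^4\le100\sec^2\theta\;\frac K{N^{2-a}}\;\|\br_p\|_H^4 .
\]
\end{corollary}
\begin{proof}
The iterates are Galerkin iterates for the s.p.d.\ matrix $\widetilde A=A^THA$,
with residuals $\widetilde\br_j=A^TH\br_j$ and
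$\|\be_j\|_{\widetilde A}=\|\br_j\|_H$. Since $H\br_j=A^{-T}\widetilde\br_j$,
the $N$ steps use the $\theta$-sectorial matrix $A^{-T}$. For $\bv=A^T\bz\ne0$,
\[
\frac{\bv^TA^{-T}\bv}{\bv^T\widetilde A^{-1}\bv}
=\frac{\bz^TA_\s\bz}{\bz^TH^{-1}\bz}\in[\lambda,K\lambda].
\]
Apply Theorem~\ref{th:finite} to $\widetilde A$, with $S=1$ and with the angles
$(0,\theta)$ in place of $(\theta,\phi)$.
\end{proof}

The resulting order $K^{\pi/(2\pi-2\theta)}$ is the one that field-of-values
bounds by Faber polynomials \cite{Beck} give for GMRES with the fixed
preconditioner $H$. The corollary shows that it survives arbitrary intermediate
steps and extra directions.

\section{Combined preconditioners that keep the acceleration}\label{sec:4}

\subsection{Nonnegative coefficients}

When the coefficients of a combination vary continuously, no preconditioner need
occur twice. We group steps with nearby coefficients and multiply their matrix
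of inner products entrywise by a Szeg\H o kernel. This preserves triangularity.
It also turns the varying coefficients into fixed shift operators, because the
kernel functions are eigenvectors of the backward shifts, a fact that is
standard in Pick interpolation \cite{AM}.

\begin{theorem}\label{th:cone}
Let $M^{(1)},\dots,M^{(t)}$ be nonzero $\phi$-sectorial matrices, possibly
singular. In a Galerkin iteration, suppose that $N\ge1$ of the steps
$p,\dots,q-1$ use matrices
\[
M_j=\sum_{k=1}^t\alpha_{jk}M^{(k)}\in\cP(\phi,K),\qquad\alpha_{jk}\ge0 .
\]
Then, with $C$ depending only on $t$, $\theta$ and $\phi$,
\[
\left(\frac{\|\be_q\|_{A_\s}}{\|\be_p\|_{A_\s}}\right)^4
\le C\,\frac{K\,[\log(eK)\log(eN)]^{(t-1)(1-b)}}{N^{2-a-b}} .
\]
\end{theorem}
\begin{proof}
Scale $M^{(k)}$ so that the largest eigenvalue of $A_\s M^{(k)}_\s$ is $1$. Then
scale $M_j$ so that $\max_k\alpha_{jk}=1$. The largest eigenvalue of
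$A_\s(M_j)_\s$ now lies in $[1,t]$, and so
$K^{-1}A_\s^{-1}\le(M_j)_\s\le tA_\s^{-1}$. Put
\[
\zeta=\frac{1-b}{2\log(eN)},\qquad\eta=\frac{\zeta\cos\phi}4,\qquad
\mu=\frac1{tK}.
\]
Label step $j$ by an index $k_0$ with $\alpha_{jk_0}=1$ and by the integers
\[
\left\lfloor\frac{\log(1+\alpha_{jk}/\mu)}{\log(1+\eta)}\right\rfloor,
\qquad k\ne k_0 .
\]
The number of labels is $S\le C[\log(eK)\log(eN)]^{t-1}$. By
Lemma~\ref{le:diag}, some set $J'$ of $\ell\ge N/(2S)$ steps has a common label
and satisfies \eqref{diag} with $\Lambda=t$.

Let $M=\sum_k\alpha_kM^{(k)}$ be the matrix of one step in $J'$. For $j\in J'$
the common label implies $|\alpha_{jk}-\alpha_k|\le\eta(\alpha_k+\mu)$. Hence
\[
M_j=M+\sum_k\varepsilon_ky_{jk}M^{(k)},\qquad
\varepsilon_k=2\eta(\alpha_k+\mu),\qquad|y_{jk}|\le\tfrac12,
\]
and
\begin{equation}\label{small}
\sum_k\varepsilon_kM^{(k)}_\s\le2\eta\,(M_\s+K^{-1}A_\s^{-1})\le4\eta M_\s .
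\end{equation}

Define
\[
X_{ij}=\br_i^TM_j\br_j\prod_{k=1}^t\frac1{1-y_{ik}y_{jk}},\qquad i,j\in J'.
\]
This matrix is triangular, with diagonal entries at most $(4/3)^td$. For a
complex vector $\bc=(c_j)_{j\in J'}$ and a multi-index $\nu\in\mathbb N_0^t$,
let $\bu_\nu=\sum_jc_j\,y_{j1}^{\nu_1}\cdots y_{jt}^{\nu_t}\,\br_j$. Expanding
the geometric series gives
\begin{equation}\label{lift}
\bc^*X\bc=\sum_\nu\bu_\nu^*M\bu_\nu
+\sum_k\varepsilon_k\sum_\nu\bu_\nu^*M^{(k)}\bu_{\nu+1_k},
\end{equation}
where $1_k$ is the $k$th unit multi-index. The first term lies in the sector of
half-angle $\phi$ and has real part $P=\sum_\nu\|\bu_\nu\|_{M_\s}^2$. By
\eqref{sector}, the Cauchy--Schwarz inequality in $\nu$, and \eqref{small}, the
second term has modulus at most
\[
\sec\phi\sum_k\varepsilon_k\sum_\nu\|\bu_\nu\|^2_{M^{(k)}_\s}\le\zeta P .
\]
Thus $X$ is sectorial with half-angle
$\phi+\arcsin\zeta\le\frac\pi2(b+\zeta)<\frac\pi2$.

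Take $\bc=\one$, so that $\bu_0=\sum_{j\in J'}\br_j$. By \eqref{lift},
$\one^TX\one\ge(1-\zeta)P\ge\frac12\|\bu_0\|_{M_\s}^2$. Inequality \eqref{lower}
and Lemma~\ref{le:tri} now give
\[
\frac{\ell^2\cos^4\theta\,\rho_q^2}{2K\rho_p}\le\one^TX\one
\le5\,(4/3)^td\,\ell^{1+b+\zeta}.
\]
Since $\ell^\zeta\le N^\zeta\le\sqrt e$ and $\ell\ge N/(2S)$, the estimate
follows.
\end{proof}

For flexible CG with nonnegative combinations of $t$ s.p.d.\ matrices in
$\cP(0,K)$, the error is therefore halved in $O(\sqrt K\,\log^{t-1}(eK))$ steps.
We do not know whether the logarithms are needed.

The theorem covers both families of \cite{ABV} when their coefficients are
restricted as follows:
\[
\alpha_mB^{-1}+\sigma_mB^{-T}\quad(\alpha_m,\sigma_m\ge0),\qquad
\alpha_mB^{-1}+\sigma_mZ^{-1}\quad(0\le\gamma_1\sigma_m\le\alpha_m).
\]
By Section~\ref{sec:2}, the nonzero members of both families lie in
$\cP(\theta,C\kappa)$. A Galerkin iteration that uses one at every step halves
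the error in $O\bigl((\kappa\log^2(e\kappa))^{\pi/(2\pi-4\theta)}\bigr)$ steps,
whatever rule selects the coefficients.

\subsection{A modified combined method}

We return to the minimal residual method with unrestricted coefficients. Fix
$k\ge1$. At every $k$th step, replace \eqref{store} by
\begin{equation}\label{both}
V_{m+1}=V_m+\spn\{M'\br_m,M''\br_m\}.
\end{equation}
Both vectors have already been computed for the minimization. The modification
stores one more direction every $k$ steps and needs no second GMRES process.

\begin{theorem}\label{th:mod}
Assume {\rm(H0)}, and use \eqref{both} at every $k$th step. Starting from any
iterate, the $(B,Z)$ method halves the $Z^{-1}$-norm of the residual within
$Ck\,\kappa^{\pi/(\pi-\theta)}$ steps. The $(B,B^T)$ method halves its
$W^{-1}$-norm within $Ck\,\kappa^{\pi/(2\pi-2\theta)}$ steps. The constant $C$
depends only on $c_0$, $c_1$ and $\theta$.
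\end{theorem}
\begin{proof}
The modified method is still a minimal residual iteration in the $H$-norm. In
both cases $H\in\spn\{M',M''\}$, so each step \eqref{both} uses $H$. Any $kN$
consecutive steps include $N$ of these. Apply Corollary~\ref{co:mr} and
\eqref{classes}.
\end{proof}

Unlike the variant in \cite{ABV}, this modification is not claimed to dominate
GMRES iterate by iterate. It recovers the order of the GMRES bound.

\section{Worst-case examples}\label{sec:5}

The first two examples share a sequence of residuals. Let
$\bbf_0,\dots,\bbf_N$ be the coordinate basis of $\mathbb R^{N+1}$, and put
\[
\by_j=\bbf_N+N^{-1/2}\sum_{i=j}^{N-1}\bbf_i,\qquad0\le j\le N .
\]
Then $\|\by_j\|^2=2-j/N$. For $\bv\in\mathbb R^{N+1}$, put
$\widetilde v_j=\sqrt N\,v_j$ for $0\le j<N$, $\widetilde v_N=v_N$ and
$\widetilde v_{-1}=0$. Define $\bh_j$ by
$\bh_j^T\bv=\widetilde v_j-\widetilde v_{j-1}$. Then
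\begin{equation}\label{dual}
\bh_j^T\by_i=\delta_{ij},\qquad D:=\sum_{j=0}^N\bh_j\bh_j^T\le4N\,I .
\end{equation}

\subsection{Finitely many preconditioners}

\begin{theorem}\label{th:S}
Let $S\ge1$, $K\ge170S$ and $N=\lfloor\sqrt{SK/170}\rfloor$. For $A=I$ of order
$N+1$, there are $S$ matrices in $\cP(0,K)$ and an initial error such that
untruncated flexible CG, using these matrices cyclically, has
$\|\be_N\|=\|\be_0\|/\sqrt2$.
\end{theorem}
\begin{proof}
For $0\le k<S$ let $J_k=\{0\le j<N:j\equiv k\bmod S\}$. Since $N\ge S$, we have
$|J_k|\le2N/S$. Let $P_k$ be the orthogonal projector onto
$\{\by_j:j\in J_k\}^\perp$, and set
\[
M_k=P_k+\frac1N\sum_{j\in J_k}\bh_j\bh_j^T\le5I .
\]
Write a given $\bv$ as $\bz+\sum_{j\in J_k}c_j\by_j$ with $\bz=P_k\bv$. Then
$c_j=\bh_j^T\bv-\bh_j^T\bz$, and \eqref{dual} gives
$\sum c_j^2\le8N\,\bv^TM_k\bv$. Hence
\[
\|\bv\|^2\le\|\bz\|^2+2|J_k|\sum c_j^2\le17N|J_k|\,\bv^TM_k\bv .
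\]
So $M_k$ has condition number at most $170N^2/S\le K$.

For $j\in J_k$ we have $M_k\by_j=N^{-1/2}(\bbf_j-\bbf_{j-1})$, where
$\bbf_{-1}=0$. Starting from $\be_0=\by_0$, induction gives
$V_j=\spn\{\bbf_0,\dots,\bbf_{j-1}\}$ and $\be_j=\by_j$ for $j\le N$.
\end{proof}

\subsection{The Schwarz preconditioner and its transpose}

We first show how to realize a prescribed matrix as a Schwarz preconditioner.
Take matrices $\widehat A,\widehat B,\widehat A_0,\widehat A_1$ of equal order,
the last two s.p.d. With
$U=2^{-1/2}\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$, set
\begin{equation}\label{embed}
\begin{aligned}
A&=U\diag(\widehat A,\,2\widehat B-\widehat A)\,U
=\begin{pmatrix}\widehat B&\widehat A-\widehat B\\
\widehat A-\widehat B&\widehat B\end{pmatrix},\\
A_0&=U\diag(\widehat A_0,\widehat A_1)\,U .
\end{aligned}
\end{equation}
The two blocks are the subdomains. Then $B=\diag(\widehat B,\widehat B)$, and
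both diagonal blocks of $B_0$ equal $(\widehat A_0+\widehat A_1)/2$. The matrices
$A$, $A_0$, $B$, $Z$, $W$ and their transposes preserve the subspace of vectors
$(\bv,\bv)$. On it they act as the corresponding matrices formed from
$\widehat A,\widehat A_0,\widehat B$. If $\br_0$ lies in this subspace, it
therefore suffices to run the methods on the hatted system.

The following criterion identifies the residuals.

\begin{lemma}\label{le:crit}
Let $\br_0$ be the initial residual, let $\br_1,\dots,\br_N$ be given vectors,
and put $\mathcal R_j=\spn\{\br_i-\br_{i+1}:i<j\}$. Suppose that for every
$j<N$:
\begin{enumerate}
\item $\br_{j+1}$ is $H$-orthogonal to $\mathcal R_j$, $AM'\br_j$ and
$AM''\br_j$;
\item $\br_j-\br_{j+1}\in\mathcal R_j+\spn\{AM'\br_j,AM''\br_j\}$.
\end{enumerate}
Then the $\br_j$ are the residuals of the combined method.
\end{lemma}
\begin{proof}
If the claim holds up to $j$, then $AV_j=\mathcal R_j$ by \eqref{store}.
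Conditions (1) and (2) then characterize the residual of the least-squares
problem solved at step $j$.
\end{proof}

\begin{theorem}\label{th:BT}
Let $0<\theta<\pi/2$ and $N\ge1$. There are a $\theta$-sectorial matrix $A$ of
order $2N+2$ with $A_0=A_\s$ definite, a decomposition into two subdomains with
$\kappa\le75N$ and $W=I$, and an initial residual for which the $(B,B^T)$ method
has
\[
\|\br_N\|=\|\br_0\|/\sqrt2 .
\]
GMRES, right-preconditioned by any one of $B$, $B^T$ and $W$, halves the same
residual within $\lceil\sqrt{75N}\,\rceil$ steps.
\end{theorem}
\begin{proof}
For $0<\tau<1$ put
\[
T=I+\sum_{j=0}^{N-1}\|\by_{j+1}\|^2(\bh_j-\bh_{j+1})(\bh_j-\bh_{j+1})^T+\tau D .
\]
By \eqref{dual} and $\by_{j+1}^T\by_j=\|\by_{j+1}\|^2$,
\begin{equation}\label{T}
I\le T\le37N\,I,\qquad\by_{j+1}^TT\by_j=0\quad(j<N).
\end{equation}
For each $j<N$, the determinant of $(\bh_i^TT\by_l)_{i,l>j}$ is a polynomial in
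$\tau$. Since $D\by_l=\bh_l$, its leading coefficient is the Gram determinant of
$\bh_{j+1},\dots,\bh_N$, which is positive. Choose $\tau$ so that none of these
polynomials vanishes. Then, for every $j\le N$,
\begin{equation}\label{basis}
\by_0,\dots,\by_j,\ T\by_{j+1},\dots,T\by_N\quad\text{is a basis.}
\end{equation}

We claim that the linear map $E\mapsto(\by_i^TTE\by_j)_{i>j}$ is injective on
skew-symmetric matrices. Let $E$ be in its kernel, and suppose that $E\by_i=0$
for $i<j$. By skew-symmetry, $E\by_j$ is orthogonal to $\by_0,\dots,\by_j$. It is
also orthogonal to $T\by_i$ for $i>j$. By \eqref{basis}, $E\by_j=0$, and the
claim follows by induction.

Domain and target both have dimension $N(N+1)/2$, so the map is onto. Hence there
is a skew-symmetric $E$ with
\[
\by_i^TT(I+E)\by_j=0\qquad(i>j).
\]
The matrix $(\by_i^TT(I+E)\by_j)_{i,j}$ is triangular and invertible, so its
diagonal entries are nonzero. Thus, for $j<N$,
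\begin{equation}\label{hess}
T(I+E)\by_j\in\spn\{\bbf_0,\dots,\bbf_j\},\quad
\text{with nonzero $\bbf_j$-component.}
\end{equation}

For $\eta>0$, take $\widehat A=T/(37N)$ and $\widehat B=(I+\eta E)^{-1}$. Define
$A$ by \eqref{embed} and let $A_0=A_\s$. Then $W=I$. The vectors
$\widehat A\widehat B^{-1}\by_j$ and $\widehat A\widehat B^{-T}\by_j$ span the
same space as $T\by_j$ and $T(I+E)\by_j$. By \eqref{T} and \eqref{hess},
Lemma~\ref{le:crit} applies with $\br_j=\by_j$, for every $\eta>0$.

As $\eta\to0$, both $B$ and $B_0$ tend to $I$, and $A$ tends to an s.p.d.\ matrix
with spectrum in $[1/(37N),2]$. For small $\eta$, therefore, $A_\s$ is definite,
$A$ is $\theta$-sectorial and $\kappa\le75N$. The Chebyshev residual polynomial
of degree $\lceil\sqrt{75N}\,\rceil$ for this interval is bounded there by
$2e^{-2}<1/2$. By continuity, its values at $AB^{-1}$, $AB^{-T}$ and $A$ have
norm less than $1/2$ for small $\eta$.
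\end{proof}

The steps in this example come from $I+E=\alpha\widehat B^{-1}+\sigma\widehat
B^{-T}$ with $\alpha+\sigma=1$ and $\alpha-\sigma=1/\eta$. The coefficients have
opposite signs, and they magnify the small difference between the two
preconditioners. Theorem~\ref{th:cone} excludes this by its sign condition.

\subsection{The Schwarz and the least-squares preconditioner}

\begin{theorem}\label{th:Z}
There is an absolute constant $C$ with the following property. For every $N\ge1$
there are a pair $(A,A_0)$ satisfying {\rm(H0)} with $(c_0,c_1)=(1/6,9)$, a
decomposition into two subdomains with $\kappa\le C\sqrt N$, and an initial
residual for which the $(B,Z)$ method has
\[
\|\br_N\|_{Z^{-1}}\ge\tfrac34\,\|\br_0\|_{Z^{-1}} .
\]
GMRES preconditioned by $Z$, in the same norm, halves this residual within
$C\kappa^{5/3}$ steps.
\end{theorem}
\begin{proof}
We construct operators on sequence spaces and then compress them to matrices.

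\emph{Step 1: a slow sequence for the first preconditioner.}
Let $\mathcal H$ be the space of real square-summable sequences, with basis
$\bbf_0,\bbf_1,\dots$. We identify $\bbf_j$ with $z^j$ on the unit circle. For a
continuous function $g$ with real Fourier coefficients, let $\cT(g)$ be the
Toeplitz operator with symbol $g$. We use the following standard facts
\cite{BS}. The form $\bv^*\cT(g)\bv$ is the mean of $g|\bv|^2$ over the circle,
and $\cT(g)^T=\cT(\bar g)$. If $g_1,g_2$ are analytic in the disk, then
$\cT(\bar g_1gg_2)=\cT(\bar g_1)\cT(g)\cT(g_2)$, and $\cT(\bar g_1)$ is upper
triangular with diagonal $g_1(0)$.

Put $\varepsilon=1/(4N)$, $\omega=1-\varepsilon$ and $\psi(z)=1-\omega z$. On the
closed disk, $\varepsilon\le|\psi|\le2$ and $|\arg\psi|<\pi/2$. With principal
powers, define
\[
L=\cT(\psi^{2/5})\,\cT(\bar\psi^{-2/5}),\qquad
M=\varepsilon^{1/10}\,\cT(\bar\psi^{-1/5}\psi^{3/5}).
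\]
Then $L^{-1}=\cT(\bar\psi^{2/5}\psi^{-2/5})$. The symbols of $L^{-1}$ and $M$
have arguments in $[-2\pi/5,2\pi/5]$. The first has modulus $1$, and the second
has modulus in $[\sqrt\varepsilon,2]$. So $L$ and $M$ are $(2\pi/5)$-sectorial.
Since $\cos(2\pi/5)>1/4$,
\begin{equation}\label{LM}
L_\s\ge\tfrac14I,\qquad\|L\|\le4,\qquad
M_\s\ge\tfrac14\sqrt\varepsilon\,I,\qquad\|M\|\le2 .
\end{equation}

In this proof let $\by_j=\sum_{i\ge j}\omega^i\bbf_i$, which corresponds to
$(\omega z)^j/\psi$. We claim that
\begin{equation}\label{hess2}
ML\by_j\in\spn\{\bbf_0,\dots,\bbf_j\},\quad
\text{with nonzero $\bbf_j$-component.}
\end{equation}
With $g=\psi^{-2/5}$, we have
$ML=\varepsilon^{1/10}\cT(\bar\psi^{-1/5})\cT(\psi)\cT(\bar g)$. The entries of
$\bv=\cT(\bar g)\by_j$ are $v_i=\omega^ig(\omega)$ for $i\ge j$, and
$v_{j-1}=\omega^{j-1}(g(\omega)-1)$ if $j\ge1$. The entries $v_i-\omega v_{i-1}$
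of $\cT(\psi)\bv$ therefore vanish for $i>j$. The $j$th entry is $\omega^j$ if
$j\ge1$, and $g(\omega)\ne0$ if $j=0$. The remaining factor is upper triangular
with nonzero diagonal, which proves \eqref{hess2}.

\emph{Step 2: making the second direction useless.}
For $|\xi|\le\pi$ we have $|\psi(e^{i\xi})|\ge c(\varepsilon+|\xi|)$ with an
absolute constant $c>0$. Hence
\[
\|M^T\by_j\|^2\le\omega^{2j}\,\frac{\varepsilon^{1/5}}{2\pi}
\int_{-\pi}^{\pi}|\psi(e^{i\xi})|^{-6/5}\,d\xi\le C\omega^{2j}.
\]
By \eqref{LM}, the numbers
\[
\beta_j=\omega^{-2j-1}(M^T\by_{j+1})^TL\,(M^T\by_j)
\]
satisfy $|\beta_j|\le\Gamma$ for an absolute constant $\Gamma$. Define
$R\bbf_0=\bbf_0$ and $R\bbf_{j+1}=\bbf_{j+1}-\beta_j\bbf_j$. Put
$\mu=4(1+\Gamma)$ and $F=\mu^{-1}R\,\cT(\psi)$. Then $\|F\|\le1/2$ and
$\mu F\by_j=\omega^jR\bbf_j$.

On $\mathcal H\oplus\mathcal H$ set
\[
\mathcal A=\begin{pmatrix}L&0\\0&I\end{pmatrix},\qquad
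\mathcal M=\begin{pmatrix}M&0\\0&\mu I\end{pmatrix},\qquad
\mathcal A_0=\begin{pmatrix}I&F^T\\F&I\end{pmatrix},
\]
and regard $\bbf_j$ and $\by_j$ as elements of the first summand. The vectors
$\bu_j=\mathcal M^T\mathcal A_0\by_j=(M^T\by_j,\ \omega^jR\bbf_j)$ satisfy
\begin{equation}\label{useless}
\bu_{j+1}^T\mathcal A\bu_j=\omega^{2j+1}\beta_j-\omega^{2j+1}\beta_j=0 .
\end{equation}

\emph{Step 3: the matrices.}
Let $\widehat A,\widehat M,\widehat A_0$ be the orthogonal compressions of
$\mathcal A,\mathcal M,\mathcal A_0$ to the span of the vectors $\by_j$,
$\mathcal A\by_j$, $\mathcal A_0\by_j$ and $\bu_j$, $0\le j\le N$. This space
contains $\bbf_0,\dots,\bbf_{N-1}$. Hence $\widehat M\widehat A\by_j=ML\by_j$ and
$\bu_{j+1}^T\widehat A\bu_j=0$ for $j<N$, and
$\widehat M^T\widehat A_0\by_j=\bu_j$ for $j\le N$. The matrices $\widehat A$ and
$\widehat M$ are $(2\pi/5)$-sectorial, and
\begin{gather*}
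\widehat A_\s\ge\tfrac14I,\qquad\|\widehat A\|\le4,\qquad
\tfrac12I\le\widehat A_0\le\tfrac32I,\\
\widehat M_\s\ge\tfrac14\sqrt\varepsilon\,I,\qquad\|\widehat M\|\le\mu .
\end{gather*}
Put $\widehat B=64\mu\,\widehat M^{-1}$. By these bounds and \eqref{sector},
\[
4I\le\widehat B_\s\le256\,\mu\,\varepsilon^{-1/2}I .
\]
Define $A$ and $A_0$ by \eqref{embed} with $\widehat A_1=\widehat B_\s$. The pair
$(\widehat A,\widehat A_0)$ satisfies (H0) with constants $(1/6,8)$, and
$(2\widehat B-\widehat A,\widehat B_\s)$ does so with $(1,9)$. So $(A,A_0)$
satisfies (H0) with $(1/6,9)$. The diagonal blocks of $B_0$ lie between
$\widehat B_\s/2$ and $\widehat B_\s$. It follows that $\gamma_1\le2$ and
$\gamma_0\ge\sqrt\varepsilon/(512\mu)$, and so $\kappa\le C\sqrt N$.

\emph{Step 4: the iterates.}
In the hatted system take $\br_j=\widehat B\by_j$. The map $\widehat B^{-1}$
carries the $\widehat Z^{-1}$ inner product to the $\widehat A_0$ inner product,
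which is the Euclidean one on the span of the $\by_j$. It carries $\mathcal R_j$
to $\spn\{\bbf_0,\dots,\bbf_{j-1}\}$, and $\widehat A\widehat B^{-1}\br_j$ to a
nonzero multiple of $ML\by_j$. Thus \eqref{hess2} gives condition (2) of
Lemma~\ref{le:crit}, and also the first two orthogonalities in condition (1).
Since $\widehat Z^{-1}\br_j=\bu_j/(64\mu)$, the third is \eqref{useless}.

The $\br_j$ are therefore the residuals of the $(B,Z)$ method, and
\[
\frac{\|\br_N\|_{\widehat Z^{-1}}}{\|\br_0\|_{\widehat Z^{-1}}}
=\omega^N\ge1-N\varepsilon=\frac34 .
\]
Finally, apply Corollary~\ref{co:mr} to GMRES for the hatted system, where
$a=4/5$ and, by \eqref{classes}, $K\le C\kappa^2$. The residual is halved within
$CK^{5/6}\le C\kappa^{5/3}$ steps.
\end{proof}

The same example applies to the Euclidean norm. Replace each of
$\widehat A,\widehat B,\widehat A_0,\widehat A_1$ by its congruence transform
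under $\widehat Z^{-1/2}$. This makes $\widehat Z=I$ and changes neither
$c_0,c_1,\kappa$ nor the residual ratios.

Theorems~\ref{th:BT} and~\ref{th:Z} show that the orders $\kappa$ and $\kappa^2$
obtained from \eqref{onestep} cannot be lowered under (H0) alone.
Theorem~\ref{th:mod} lowers both, for every $\theta<\pi/2$, by periodically
keeping the direction that \eqref{store} discards.

\begin{thebibliography}{99}

\bibitem{AM} J.~Agler and J.~E. McCarthy, \emph{Pick Interpolation and Hilbert
Function Spaces}, American Mathematical Society, 2002.

\bibitem{AV} O.~Axelsson and P.~S. Vassilevski, A black box generalized conjugate
gradient solver with inner iterations and variable-step preconditioning,
\emph{SIAM J. Matrix Anal. Appl.} 12 (1991), 625--644.

\bibitem{ABV} B.~Ayuso de Dios, A.~T. Barker and P.~S. Vassilevski, A combined
preconditioning strategy for nonsymmetric systems, \emph{SIAM J. Sci. Comput.}
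36 (2014); arXiv:1208.4544.

\bibitem{Beck} B.~Beckermann, Image num\'erique, GMRES et polyn\^omes de Faber,
\emph{C. R. Math. Acad. Sci. Paris} 340 (2005), 855--860.

\bibitem{BS} A.~B\"ottcher and B.~Silbermann, \emph{Introduction to Large
Truncated Toeplitz Matrices}, Springer, 1999.

\bibitem{BG} R.~Bridson and C.~Greif, A multipreconditioned conjugate gradient
algorithm, \emph{SIAM J. Matrix Anal. Appl.} 27 (2006), 1056--1068.

\bibitem{CP} M.~Crouzeix and C.~Palencia, The numerical range is a
$(1+\sqrt2)$-spectral set, \emph{SIAM J. Matrix Anal. Appl.} 38 (2017),
649--655.

\bibitem{Feischl} M.~Feischl, Inf-sup stability implies quasi-orthogonality,
\emph{Math. Comp.} 91 (2022); arXiv:2008.12198.

\bibitem{GK} I.~C. Gohberg and M.~G. Krein, \emph{Introduction to the Theory of
Linear Nonselfadjoint Operators}, American Mathematical Society, 1969.

\bibitem{GY} G.~H. Golub and Q.~Ye, Inexact preconditioned conjugate gradient
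method with inner-outer iteration, \emph{SIAM J. Sci. Comput.} 21 (1999),
1305--1320.

\bibitem{GPS} A.~Greenbaum, V.~Pt\'ak and Z.~Strako\v s, Any nonincreasing
convergence curve is possible for GMRES, \emph{SIAM J. Matrix Anal. Appl.} 17
(1996), 465--469.

\bibitem{GRS} C.~Greif, T.~Rees and D.~B. Szyld, GMRES with multiple
preconditioners, \emph{SeMA J.} 74 (2017), 213--231.

\bibitem{GN} S.~G\"uttel and L.~Nyman, An Elman-type bound for flexible GMRES,
arXiv:2612.06045, 2026.

\bibitem{KL} A.~V. Knyazev and I.~Lashuk, Steepest descent and conjugate gradient
methods with variable preconditioning, \emph{SIAM J. Matrix Anal. Appl.} 29
(2008), 1267--1280.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and
Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Notay} Y.~Notay, Flexible conjugate gradients, \emph{SIAM J. Sci.
Comput.} 22 (2000), 1444--1460.

\bibitem{Saad} Y.~Saad, A flexible inner-outer preconditioned GMRES algorithm,
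\emph{SIAM J. Sci. Comput.} 14 (1993), 461--469.

\bibitem{Spillane} N.~Spillane, Hermitian preconditioning for a class of
non-Hermitian linear systems, arXiv:2304.03546, 2023.

\bibitem{Starke} G.~Starke, Field-of-values analysis of preconditioned iterative
methods for nonsymmetric elliptic problems, \emph{Numer. Math.} 78 (1997),
103--117.

\end{thebibliography}
\end{document}
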